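# THE NUMBER OF EVALUATIONS IN BANDED AND SPARSE FIXED-POINT COMPUTATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $f:[0,1]^n\to R^n$ have Lipschitz constant 1 in the maximum norm and satisfy the Poincaré–Miranda sign conditions. We ask how many evaluations of component functions are needed, in the worst case, to find $x$ with $\|f(x)\|\le\varepsilon$ when the sparsity pattern of $f$ is known.

For fixed bandwidth $m$ we give an algorithm using $O(n\varepsilon^{-(m-1)}\log(1/\varepsilon))$ evaluations. If the band has at least one diagonal on each side of the main one, this exponent is optimal: for each $\delta>0$, small $\varepsilon$ and $n\ge\varepsilon^{-\delta}$, even randomized algorithms need $\Omega(n\varepsilon^{-(m-1)+\delta})$ evaluations. With at least two diagonals on each side, it is enough that $n$ exceed a constant depending on $m$ and $\delta$.

For general patterns with at most $m\ge3$ variables in each equation, the exponent is $m$. Some such patterns require $\Omega(n\varepsilon^{-m+\delta})$ evaluations when $n\ge\varepsilon^{-\delta}$, or when $m\ge5$ and $n$ exceeds a constant. For these patterns, tabulating every component is nearly optimal.

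AMS Subject Classification: 65H10, 65Y20, 68Q17

Key Words: Systems of equations, fixed points, bandwidth, sparsity, query complexity

## SIGNIFICANCE AND EXPLANATION

Globally convergent methods for nonlinear equations can use very many function values. In large applications each equation usually contains only a few unknowns, and one hopes that this reduces the work.

For large systems of Lipschitz equations with a sign condition on the boundary, we determine the power of the accuracy that governs the worst case. It depends on the arrangement of the unknowns as well as on their number in each equation. A band saves one power over a general sparse pattern, and no algorithm can save more.

## 1. Introduction.

All norms are maximum norms. Call $f:[0,1]^n\to R^n$ *admissible* if it has Lipschitz constant 1, $f_i\le0$ where $x_i=0$, and $f_i\ge0$ where $x_i=1$. We seek an $\varepsilon$-*zero*, a point with $\|f(x)\|\le\varepsilon$. This is Brouwer's problem in another form. The map $x-f(x)$ takes the cube into itself, and if $F$ is a $\lambda$-Lipschitz self-map of the cube then $(x-F(x))/(1+\lambda)$ is admissible.

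We suppose that $f_i$ depends only on the variables indexed by a known set $S_i\ni i$. If $S_i\subseteq[i-p,i+q]$ for all $i$, then $f$ is $(p,q)$-*banded*, with bandwidth $m=p+q+1$. An *evaluation* returns one number $f_i(x)$. The *cost* of a class of functions is the least worst-case expected number of evaluations among randomized algorithms that find an $\varepsilon$-zero of each member with probability at least $2/3$.

Todd [13] showed that linearity, separability and small bandwidth let a simplicial algorithm skip evaluations and pivots. For bands he used the grouping idea of Curtis, Powell and Reid [5]. His work leads to the question studied here: how much can *any* algorithm save by exploiting a band?

Without structure, and for fixed $n\ge2$, the cost is of order $\varepsilon^{-(n-1)}$. See Hirsch, Papadimitriou and Vavasis [10] and Chen and Deng [2] for deterministic algorithms, and Chen and Teng [4] for randomized ones. Monotonicity assumptions can reduce it greatly [11], but we make none. For a band, these results applied to a dense diagonal block show that the exponent of $1/\varepsilon$ is at least $\min\{p,q\}$. Tabulating every component, as is done for graphical games in [7], shows that it is at most $m$. We know of no earlier bounds between these two.

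Fix $\delta\in(0,1)$ and let $\varepsilon$ be sufficiently small. We prove the following, with constants depending only on $m$ and $\delta$.

* For bandwidth $m$ and every $n$, a deterministic algorithm uses $O(n\varepsilon^{-(m-1)}\log(1/\varepsilon))$ evaluations (theorem 2.1).
* If $p,q\ge1$ and $n\ge\varepsilon^{-\delta}$, or if $p,q\ge2$ and $n\ge n_0(m,\delta)$, the cost of the $(p,q)$-banded functions is $\Omega(n\varepsilon^{-(m-1)+\delta})$ (theorem 6.2).
* If $m\ge3$ and $n\ge\varepsilon^{-\delta}$, or if $m\ge5$ and $n\ge n_0(m,\delta)$, some pattern with all $|S_i|\le m$ has cost $\Omega(n\varepsilon^{-m+\delta})$ (theorem 7.1).

The lower bounds are the main work. Only $m-1$ variables link the two sides of a cut through a band, so the cut has about $\varepsilon^{-(m-1)}$ distinguishable states. We must force nearly as many evaluations. We do so with a small system, called a *selector*, whose solution requires answers from a constant fraction of $2K$ subproblems, half on each side of it. Addressing these subproblems multiplies the number of states by only $O(K)$. The subproblems are built recursively in the same way.

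Several ingredients have precedents. Passing tables of partial solutions along a graph is the method of Kearns, Littman and Singh [12]. Our use of bisection is related to the Sperner protocol of [9]. The encoding of paths by planar maps goes back to [10] and [3], and the pigeonhole principle as a black-box search problem to [1]. Recursively defined hard distributions appear in [4]. Several signals are packed into one real variable in [6].

Section 2 gives the algorithm. Section 3 introduces circuits, a convenient notation for banded systems. Section 4 constructs two selectors and section 5 nests them. Sections 6 and 7 deduce the lower bounds.

## 2. Exploiting a narrow front.

For any pattern, define the *fronts*
$$V_i=(S_1\cup\dots\cup S_i)\cap(S_{i+1}\cup\dots\cup S_n),\qquad V_0=V_n=\emptyset,$$
and let $W_i=V_{i-1}\cup S_i$. Then $V_i\subseteq W_i$. Let $N=\lceil1/\varepsilon\rceil$ and $G=\{0,1/N,\dots,1\}$. A *path* is a sequence of grid points with consecutive points at distance at most $1/N$.

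We use the Hex theorem of Gale [8]: if the points of $G^n$ are colored $1,\dots,n$, then for some $i$ a path of color $i$ joins the face $x_i=0$ to the face $x_i=1$.

**Theorem 2.1.** *An $\varepsilon$-zero of an admissible $f$ can be found deterministically in $G^n$ with at most*
$$\sum_{i=1}^n(N+1)^{|V_i|}\,\big\lceil|W_i|\log_2(N+1)\big\rceil$$
*evaluations. For fixed bandwidth $m$ and $\varepsilon\le1/2$ this is $O(n\varepsilon^{-(m-1)}\log(1/\varepsilon))$.*

**Proof.** We construct sets $X_i\subseteq G^{V_i}$. Each member of $X_i$ is stored with a *witness*, an extension to $S_1\cup\dots\cup S_i$ at which $|f_1|,\dots,|f_i|\le\varepsilon$. Let $X_0$ consist of the empty assignment.

At stage $i$ start with $X_i=\emptyset$, and maintain
$$U_i=\{y\in G^{W_i}:\ y|_{V_{i-1}}\in X_{i-1},\ \ y|_{V_i}\notin X_i\}.$$
Suppose $U_i$ contains a simple path from $y_i=0$ to $y_i=1$. Then $f_i\le0$ at its start and $f_i\ge0$ at its end. Bisection, with at most $\lceil|W_i|\log_2(N+1)\rceil$ evaluations, finds consecutive points $y,y'$ with $f_i(y)\le0\le f_i(y')$. Hence $|f_i(y)|\le\varepsilon$.

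The point $y$ and the witness of $y|_{V_{i-1}}$ share only the variables in $V_{i-1}$, where they agree. Together they form a witness for $y|_{V_i}$, which we add to $X_i$. The stage ends when no such path remains. Each bisection adds a new member to $X_i$, which gives the count.

Suppose that finally $X_n$ is empty. Color $x\in G^n$ with the least $i$ for which $x|_{V_i}\notin X_i$. The path of color $i$ supplied by the Hex theorem projects to a path in $U_i$, so stage $i$ could not have ended. Thus $X_n$ is nonempty, and its witness is an $\varepsilon$-zero. For a band, $|V_i|\le m-1$ and $|W_i|\le m$. ∎

Apart from evaluations, the algorithm only searches graphs. For fixed bandwidth its running time is polynomial in $n$ and $1/\varepsilon$.

## 3. Circuits.

Write $[K]=\{1,\dots,K\}$ and $\langle x\rangle=\max\{-1,\min\{1,x\}\}$. For an integer $k$, write $x\doteq k$ if $|x-k|\le1/4$. Let $Q$ be the continuous function that equals $k$ when $x\doteq k$ and is affine on the intervening intervals.

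Fix $p,q\ge1$ and put $w=p+q$. Draw $w$ horizontal *lanes*. Lanes $1,\dots,p$ run *forward*, from left to right, and the others run *backward*. A *circuit* is a left-to-right sequence of *gates*, each lying on one lane. The gates cut the lanes into segments, and each segment carries a real variable.

A gate is a Lipschitz function $g(y,x,z)$ with values in $[-1,1]$. Its *output* $y$ and *input* $x$ are the variables just downstream and just upstream of it. The vector $z=(z_e)$ lists the variables that pass it on the other lanes. The circuit has *sizes* $N_1,\dots,N_w$ if each gate on lane $e$ satisfies
$$g=1\ \text{ for }y\ge N_e,\qquad g=-1\ \text{ for }y\le-N_e,\tag{1}$$
whatever its other arguments. A *solution* is an assignment making $|g|<1$ at every gate. The first variable of a lane, its *input*, is the output of no gate and may take any value.

We write $y\approx_\tau F$ for the gate $\langle(y-F)/\tau\rangle$. It enforces $|y-F|<\tau$, and satisfies (1) if $|F|+\tau\le N_e$.

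We need an operation that lets coarse information pass through a circuit while the circuit works on a finer scale. Let $\mathcal C$ have $T$ gates and integer sizes $N_e\ge4T$, and choose integers $K_e\ge1$. For lane $e$, with $N=N_e$, make the following definitions.

* *Slot* $j$ is the interval $[8Nj-N,\,8Nj+N]$.
* $\phi$ has period $8N$, with $\phi(x)=x$ on $[-2N,2N]$ and $\phi(x)=4N-x$ on $[2N,6N]$.
* $D$ is continuous, equals $j$ on slot $j$, and has slope $1/(6N)$ between slots.
* $\bar D$ is $D$ truncated to $[-K_e,K_e]$.

Each function is understood to be that of the lane of its argument. The *wrapped circuit* $\hat{\mathcal C}$ replaces each gate $g$ on lane $e$ by
$$\hat g(y,x,z)=\big\langle\,g(\phi(y),\phi(x),\phi(z))+6N_e\,(D(y)-\bar D(x))\,\big\rangle.\tag{2}$$
It has sizes $8(K_e+1)N_e$. Wrapping increases Lipschitz constants by at most 2.

**Lemma 3.1.** *In a solution of $\hat{\mathcal C}$, let $x$ be the input of lane $e$ and $y$ any variable on that lane.*

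*(a) $|\bar D(y)-\bar D(x)|<1/12$.*

*(b) For an integer $j$ with $|j|\le K_e$, $D(x)\ge j$ implies $D(y)\ge j$, and $D(x)\le j$ implies $D(y)\le j$.*

*(c) Suppose the input of each lane $e$ is in slot $j_e$, where $|j_e|\le K_e$. Then every variable on that lane is in slot $j_e$, and subtracting $8N_ej_e$ gives a solution of $\mathcal C$.*

**Proof.** First let $x$ and $y$ be the input and output of a single gate. By (2), $|D(y)-\bar D(x)|<1/(3N)$. Truncating and summing over at most $T$ gates gives (a).

Suppose $D(x)\ge j>D(y)$ at one gate. The same inequality puts $y$ less than 2 below slot $j$. Then $\phi(y)<-N$, so $g=-1$ by (1). The second term in (2) is negative, so $\hat g=-1$, a contradiction. Induction along the lane and symmetry give (b).

In case (c), part (b) keeps each lane in its slot, and the second term in (2) vanishes. ∎

## 4. Examples of selectors.

Consider a random array with some entries marked. A procedure reads entries adaptively, may randomize, and may stop at any time. It is stopped as soon as it reads a marked entry. Call the array *$h$-hard* if every procedure satisfies
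$$\Pr[\text{a marked entry is read}]\le E[\text{number of reads}]/h.$$

A *selector* of order $K$ and integer size $R$ consists of a fixed circuit and some random data. The circuit has four gates, and its sizes and Lipschitz constants are at most $R$. The data are integers $A_1,\dots,A_K,B_1,\dots,B_K\in[R]$ and $j^*,l^*\in[K]$. Let $a,t$ be the leftmost variables on lanes $1,w$, and let $t',b$ be the rightmost variables on lanes $1,w$. We require two properties.

**(S1)** Suppose that in a solution, for all $j\in[K]$, $t\doteq j$ implies $a\doteq A_j$, and $t'\doteq j$ implies $b\doteq B_j$. Then $t\doteq j^*$ and $t'\doteq l^*$.

**(S2)** The array $(A,B)$, with $A_{j^*}$ and $B_{l^*}$ marked, is $(K/\kappa)$-hard.

Here $\kappa$ is a sufficiently large absolute constant. One should think of $t,t'$ as questions sent to the left and right, and of $a,b$ as the answers. The answer to a question that is not near an integer is arbitrary.

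Both selectors use two auxiliary functions. Let $\psi(v)=\frac12+Q(v-\frac12)$. Let $\pi:R\to[1,K]$ be continuous, equal to the residue of $k$ modulo $K$ in $[K]$ when $v\doteq k$, and affine in between. Note that
$$\psi(v)\in(k-\tfrac12,k+\tfrac12)\quad\text{implies}\quad v\doteq k.\tag{3}$$

**4.1. Flows and planar maps.** Let $\Omega$ be a rectangle tiled by unit *squares* centered at integer points. Let $\Gamma$ be a set of unit edges of $Z^2$, each with an end in $\Omega$. Consider integer flows $\xi$ on $\Gamma$, bounded by $M$ and not necessarily conserved. Their values on the edges leaving $\Omega$ are prescribed, with net outflow 1.

**Lemma 4.1.** *There are $\gamma\in(0,1]$ and Lipschitz maps $\Phi^\xi=(\Phi_1^\xi,\Phi_2^\xi):R^2\to R^2$ with the following properties.*

*(a) Outside $\Omega$, $\Phi^\xi$ is independent of $\xi$. Outside the concentric double of $\Omega$ it is a translation.*

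*(b) On a side of a square, $\Phi^\xi$ depends only on the flow across that side. Moreover $\Phi_1^\xi$ is independent of $\xi$ on horizontal sides, and $\Phi_2^\xi$ on vertical sides.*

*(c) On a square, $\Phi^\xi$ depends only on the flows at its center. If no horizontal edge of $\Gamma$ meets the center, $\Phi_1^\xi$ is the same there for all $\xi$ conserved at the center. The same holds for vertical edges and $\Phi_2^\xi$.*

*(d) $\|\Phi^\xi\|\ge\gamma$ except in the interiors of squares at whose centers $\xi$ is not conserved.*

*If $M=1$ and $\Omega$ is $(K-1)\times K$, then $\gamma$ is an absolute constant and the Lipschitz constants are polynomial in $K$.*

**Proof.** On a side crossed by no edge of $\Gamma$, put $\Phi=(1,1)$. On each other side use a loop in $R^2\setminus\{0\}$ based at $(1,1)$. Its winding number, taken counterclockwise about either adjacent square, is to equal the flow out of that square across the side.

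On a horizontal side, parametrized by $s\in[0,1]$, take the first coordinate to be $\cos2\pi Ms$. Take the second to be piecewise linear, equal to 1 at the ends and to $\pm1$ at the zeros of the first. The signs let each period contribute $-1$, $0$ or $1$ to the winding number. Fix one loop for each winding number. On vertical sides interchange the roles of the coordinates.

The winding number about a square is now the net flow out of its center. If this is zero, regard $\Phi$ as complex-valued and extend its logarithm to a Lipschitz function on the square. Otherwise take any Lipschitz extension. Fix one extension for each choice of boundary values.

We make one exception. If the center meets exactly two edges, these are opposite, and the flow is conserved, let $\Phi$ be constant in their direction. This gives (c), since at a center meeting only one edge a conserved flow is zero.

Let $z_0$ be the center of $\Omega$. The winding number on $\partial\Omega$ is 1, so $\Phi(z)/(z-z_0)$ has a continuous logarithm there. Let this logarithm decrease linearly along rays from $z_0$, reaching zero on the boundary of the doubled rectangle. This gives a zero-free extension satisfying (a).

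Only finitely many extensions to squares are used, so (d) holds. When $M=1$ they come from one fixed list, and the logarithm on $\partial\Omega$ is $O(K)$. The last assertion follows. ∎

**4.2. Two lanes in each direction.** Here each gate can see both answers.

**Lemma 4.2.** *If $p,q\ge2$ and $K\ge4$, there is a selector of order $K$ and size at most $K^{c_0}$, where $c_0$ is an absolute constant.*

**Proof.** Let $l\mapsto B_l$ be a uniformly random injection of $[K-1]$ into $[K]$, and let $j^*$ be the omitted value. Choose $l^*$ independently and uniformly in $[K-1]$. Put $A_{B_l}=l$, $A_{j^*}=l^*$ and $B_K=1$.

Each unmarked read discloses at most one pair of the injection. Given fewer than $K/4$ unmarked reads, $j^*$ and $l^*$ are each uniform on a set of at least $K/2$ values. Thus each of the first $\lfloor K/4\rfloor$ reads is marked with conditional probability at most $2/K$. By Markov's inequality, more reads occur with probability at most $4E[\text{reads}]/K$. So the array is $(K/6)$-hard.

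Let $\Omega$ have columns $1,\dots,K-1$ and rows $1,\dots,K$, and let $\Gamma$ contain every edge with an end in $\Omega$. For $a\in[K-1]$ and $b\in[K]$ define a flow as follows. In every row, one unit starts in column $a$ and leaves on the left. In every column, one unit enters at the top and ends in row $b$. The boundary flows are fixed, with net outflow 1.

Let $\Phi^{a,b}$ be the map of lemma 4.1. Extend it to real $a,b$ by bilinear interpolation, truncating $a,b$ to their ranges. It is independent of $a$ on horizontal sides and of $b$ on vertical sides. The gates, from left to right, are:

1. on lane $w$, $t\approx_{1/4}\pi(v)$;
2. on lane 2, with output $u$, $\langle\gamma^{-1}\Phi_1^{Q(a),Q(b)}(\psi(u),\psi(v))\rangle$;
3. on lane $w-1$, with output $v$, the same expression with $\Phi_2$;
4. on lane 1, $t'\approx_{1/4}\pi(u)$.

By lemma 4.1, (1) holds with sizes $O(K)$, and the Lipschitz constants are polynomial in $K$.

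Take a solution as in (S1). The point $(\psi(u),\psi(v))$ lies in some square $(l,j)$ of $\Omega$. Either it is on a horizontal side, where $a$ is irrelevant, or (3) gives $t\doteq j$ and hence $Q(a)=A_j$. The same reasoning applies to $b$. Therefore $\|\Phi^{A_j,B_l}\|<\gamma$ at this point.

It follows that the point is interior to the square and that the net outflow $\mathbf 1[A_j=l]-\mathbf 1[B_l=j]$ is nonzero. This forces $(j,l)=(j^*,l^*)$, and (3) gives (S1). ∎

**4.3. One lane in each direction.** Now each gate sees only one answer. We compensate by making the answers long: each describes many scattered pieces of a large planar map.

**Lemma 4.3.** *For all $p,q\ge1$ and $K\ge4$ there is a selector of order $K$ whose gates involve only lanes 1 and $w$.*

**Proof.** *Step 1: a coloring.* Give the points of $Z^2$, called *sites*, independent uniform colors in $[K]$. For $P\subseteq[K]$, call a site $P$-*dirty* if some site within distance 1 has its color in $P$, and $P$-*clean* otherwise. Let $Y(P)$ be the union of the infinite nearest-neighbor components of $P$-clean sites.

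Let $\rho>0$ satisfy $9\rho\le16^{-25}$, and put $k=\lfloor\rho K\rfloor$. Suppose $|P|<k$ and $P'=P\cup\{c\}$. If $0\in Y(P)\setminus Y(P')$, then by planar duality either $0$ is $P'$-dirty or it is surrounded by a cycle of $P'$-dirty sites, with diagonal steps allowed. This site or cycle meets an infinite $P$-clean path from $0$. Hence some site within distance 1 of it has color $c$.

There are at most $\ell8^\ell$ such sites or cycles of length $\ell$, and at most $9\ell$ choices for the site of color $c$. Given these, we can choose at least $(\ell-9)/25$ sites of the cycle whose $3\times3$ neighborhoods are disjoint and avoid that site. Each is $P'$-dirty with probability at most $9\rho$. Therefore
$$\Pr[0\in Y(P)\setminus Y(P')]\le\frac1K\sum_{\ell\ge1}9\ell^2\,8^\ell\,16^{9-\ell}=:\frac CK.$$
Fix $\rho$ so that also $\rho\le1/(3C)$. Adding colors one at a time gives $\Pr[0\in Y(P)]\ge2/3$.

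The same counting shows that almost surely there is no infinite $P$-dirty path, even with diagonal steps. Every finite set is then surrounded by a clean nearest-neighbor cycle, so $Y(P)$ is connected.

By the ergodic theorem we can fix a coloring and a finite square $\Lambda$ of sites such that, for all these $P$ and $c$, $Y(P)$ is connected and
$$|Y(P)\cap\Lambda|\ge\tfrac12|\Lambda|,\qquad|(Y(P)\setminus Y(P'))\cap\Lambda|\le\tfrac{2C}K|\Lambda|.\tag{4}$$
Choose a finite square $\Lambda'\supseteq\Lambda$ within which, for each such $P$, any two sites of $Y(P)\cap\Lambda$ are joined by a $P$-clean path.

*Step 2: a random flow.* To a site $z\in\Lambda'$ of color $c$ associate the point $o_z=Kz+(c,c)$. Its *cross* consists of the horizontal and vertical grid paths through $o_z$ that span $Kz+[1,2K]^2$. Crosses of nearest neighbors meet, and crosses of sites at distance at least 2 are disjoint. Color each row and column of the grid by its residue modulo $K$. Then the two paths of a cross lie in a row and a column of the color of its site.

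Let $\Gamma_0$ be the union of the crosses, and let $\Omega$ be the smallest rectangle of squares containing it. Form $\Gamma$ by prolonging a rightmost horizontal path by one edge out of $\Omega$. For each $z\in\Lambda$ fix a unit flow $\xi_z$ along a path from $o_z$ out through this edge.

Choose $z^*$ uniformly in $\Lambda$, and let $j^*=l^*$ be its color. Fix a basis of the lattice of integer circulations on $\Gamma_0$. Let $\xi$ be $\xi_{z^*}$ plus a combination of this basis with independent coefficients uniform in $[H]$. The integer $H$ will be chosen in step 4.

*Step 3: the circuit.* Apply lemma 4.1 to the finitely many possible flows. List the possible functions $\Phi_1^\xi$ as $F_1,F_2,\dots$, and the possible functions $\Phi_2^\xi$ as $G_1,G_2,\dots$. Let $A_j$ be the least $a$ such that $F_a=\Phi_1^\xi$ on every row of squares of color $j$. Define $B_j$ in the same way using $G_b$ and columns. By lemma 4.1(c),
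$$A_j\text{ and }B_j\text{ depend only on the flows on edges meeting crosses of color }j.\tag{5}$$
Extend $F_a$ and $G_b$ to real indices by interpolation and truncation. The gates, from left to right, are:

1. on lane $w$, $t\approx_{1/4}\pi(v)$;
2. on lane 1, with output $u$, $\langle\gamma^{-1}F_{Q(a)}(\psi(u),\psi(v))\rangle$;
3. on lane $w$, with output $v$, $\langle\gamma^{-1}G_{Q(b)}(\psi(u),\psi(v))\rangle$;
4. on lane 1, $t'\approx_{1/4}\pi(u)$.

Some finite $R$ bounds the sizes, the Lipschitz constants and the lengths of the lists.

Take a solution as in (S1). If $\psi(v)$ is a half-integer, all the $F_a$ agree at $(\psi(u),\psi(v))$. Otherwise this point is inside a row of some color $j$, and (3) gives $Q(a)=A_j$. In both cases $F_{Q(a)}=\Phi_1^\xi$ at the point. Likewise $G_{Q(b)}=\Phi_2^\xi$ there. By lemma 4.1(d), the point is interior to the square centered at $o_{z^*}$. This proves (S1).

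*Step 4: hardness.* Let $|P|<k$ and $z,z'\in Y(P)\cap\Lambda$. There is a path from $o_z$ to $o_{z'}$ in $\Gamma_0$ that meets no cross with color in $P$. The unit flow on this path differs from $\xi_z-\xi_{z'}$ by an integer circulation independent of $H$.

Consider the flows on the edges meeting crosses with colors in $P$. Their distributions given $z^*=z$ and given $z^*=z'$ differ only by a fixed translation of the random coefficients. The total variation distance between them is therefore at most a number $\eta(H)$ that tends to zero as $H\to\infty$.

It suffices to prove (S2) for a deterministic procedure making at least one read. Let $\alpha$ be a nonempty sequence of at most $k$ positions in the array. Let $P$ be the set of indices (colors) of all but the last position, and let $P'$ include the last as well. Let $E_\alpha$ be the event that the procedure, if not stopped by a mark, begins with the reads $\alpha$.

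By (5), $\Pr[E_\alpha\mid z^*=z]$ varies by at most $\eta(H)$ over $z\in Y(P)\cap\Lambda$. Hence (4) gives
$$\Pr[E_\alpha,\ z^*\in Y(P)\setminus Y(P')]\le\frac{4C}K\Pr[E_\alpha,\ z^*\in Y(P)]+\eta(H).$$
If a mark is found within $k$ reads, one of the events on the left occurs. The event on the right implies that the last read of $\alpha$ is actually made, so these probabilities sum to at most $E[\text{reads}]$.

Choose $H$ so that the terms $\eta(H)$, summed over all $\alpha$, total at most $1/K$. More than $k$ reads occur with probability at most $E[\text{reads}]/(\rho K)$. Thus (S2) holds for $\kappa\ge4C+1+1/\rho$. ∎

## 5. Exploiting selectors.

Fix a selector of order $K\ge4$ and size $R$, and let $\nu=R+12w+40$. We construct circuits $\mathcal C_0,\mathcal C_1,\dots$. Certain gates, the *read gates*, each have a parameter $\theta\in[0,R]$. A wrapped read gate is again a read gate, with the same parameter. The *address* of a read gate is the vector $d\in R^w$ consisting of its input and its arguments on the other lanes.

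With $\mathcal C_i$ goes a finite set $Z_i\subset8\nu Z^w$. A *table* for $\mathcal C_i$ has an entry in $\{0,\dots,R\}$ for each read gate and each $\zeta\in Z_i$. A solution, with its parameter values, *obeys* the table if the parameter of each read gate equals that gate's entry at $\zeta$ whenever $\|d-\zeta\|\le\nu$.

The circuit $\mathcal C_0$ has all sizes $\nu$, and $Z_0=\{0\}$. From left to right it has gates $y\approx_\nu0$ on the forward lanes, a read gate $y\approx_{1/4}\theta$ on lane $w$, another such read gate on lane 1, and gates $y\approx_\nu0$ on the backward lanes. In every solution both addresses are within $\nu$ of $0$.

Suppose $\mathcal C_{i-1}$ has sizes $N_e$. Let $c$ be the lane congruent to $i$ modulo $w$. Wrap $\mathcal C_{i-1}$ with $K_c=K+1$ and $K_e=1$ for $e\ne c$. Let $Z_i$ consist of the $K$ translates of $Z_{i-1}$ by $8N_cj$ in coordinate $c$, for $j\in[K]$. Inductively, $|\zeta_e|+\nu$ is at most the size of lane $e$, so these translates are disjoint. A table on $Z_i$ for $\hat{\mathcal C}_{i-1}$ thus consists of $K$ tables for $\mathcal C_{i-1}$.

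The *left wing* consists of the following, from left to right:

1. the gate $y\approx_{1/4}Q(\phi(x))$ on lane $w$;
2. an initial gate on each forward lane;
3. the circuit $\hat{\mathcal C}_{i-1}$;
4. an initial gate on each backward lane, that on lane $w$ being leftmost;
5. the gate $y\approx_{1/4}Q(\phi(x))$ on lane 1.

Let $t$ be the input of lane $w$. The initial gate on lane $e$ is $y\approx_{N_e}0$, with the following exceptions.

*Case 1: lane $c$ runs backward.* Its initial gate is
$$y\approx_{N_c}8N_c\min\{K,\max\{1,Q(t)\}\}.$$

*Case 2: lane $c$ runs forward.* Its initial gate is at the far end from $t$, so we use feedback. The initial gate on lane $w$ is
$$y\approx_{N_w}8N_w\sigma,\qquad\text{where }\ \sigma=\langle4(Q(t)-D(z_c))\rangle.\tag{6}$$
The initial gate on lane $c$ is
$$\big\langle\,\langle\phi(y)\rangle-3\bar D(z_w)+5(D(y)-\bar D(y))\,\big\rangle.\tag{7}$$

All these gates satisfy (1) with the sizes $8(K_e+1)N_e$. They have Lipschitz constants at most 100.

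**Lemma 5.1.** *In a solution of the left wing with $t\doteq j\in[K]$, the input of $\hat{\mathcal C}_{i-1}$ on lane $c$ is in slot $j$, and its other inputs are in slot 0.*

**Proof.** Only case 2 needs an argument. Let $y$ be the output of (7). The variables $z_c$ in (6) and $z_w$ in (7) are those leaving $\hat{\mathcal C}_{i-1}$ on lanes $c$ and $w$.

Suppose $D(y)>j$. Lemma 3.1(b) gives $D(z_c)\ge j$, so $\sigma\le0$. The output of (6) then has $D\le0$, and lemma 3.1(b) gives $\bar D(z_w)\le0$. So the second and third terms of (7) are nonnegative.

If $D(y)\le j+\frac13$, then $N_c<y-8N_cj\le3N_c$. Thus $\phi(y)\ge N_c$, and (7) equals 1.

If $D(y)>j+\frac13$, then lemma 3.1(a) gives $D(z_c)>j+\frac14$. Now $\sigma=-1$ and the output of (6) is in slot $-1$. Hence $\bar D(z_w)<-\frac{11}{12}$, and again (7) equals 1.

Both alternatives are impossible in a solution, and $D(y)<j$ is excluded symmetrically. So $y$ is in slot $j$. By lemma 3.1(b) so is $z_c$. Then $\sigma=0$, and the output of (6) is in slot 0. ∎

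The *right wing* surrounds another copy of $\hat{\mathcal C}_{i-1}$, which is not reflected, by the mirror-image construction. We interchange left and right, forward and backward, and lanes 1 and $w$, keeping the same lane $c$. Lemma 5.1 holds for it with the input $t'$ of lane 1 in place of $t$.

The circuit $\mathcal C_i$ is the left wing, followed by the selector, followed by the right wing. A table for it consists of $K$ *left* and $K$ *right subtables*.

The numbers of gates satisfy $T_0=w+2$ and $T_i=2T_{i-1}+2w+8$, so $T_i<2^i(3w+10)$. Sizes grow by a factor of at least 16 at each step, so the condition $N_e\ge4T$ for wrapping always holds. For $r=ws$, all lanes of $\mathcal C_r$ have the same size $N$, and
$$N=\nu\big(8(K+2)16^{w-1}\big)^s\le\nu(16^wK)^s.\tag{8}$$
The Lipschitz constants of its gates, including dependence on $\theta$, are at most $R+100+2r$.

**Lemma 5.2.** *There is a random table for $\mathcal C_i$ with two marked entries, called left and right and both zero, with the following properties.*

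*(a) Write any $\lambda,\mu\in\{0,\dots,R\}$ in the left and right marks. In every solution obeying the resulting table, the leftmost variable on lane $w$ is $\doteq\lambda$ and the rightmost variable on lane 1 is $\doteq\mu$.*

*(b) The table is $(K/\kappa)^i$-hard.*

**Proof.** For $i=0$ mark both entries. For $i>0$ draw the selector's data and $2K$ subtables, all independently. Write $A_j$ in the right mark of left subtable $j$, and $B_l$ in the left mark of right subtable $l$. The new marks are the left mark of left subtable $j^*$ and the right mark of right subtable $l^*$.

For (a), suppose $t\doteq j$. By lemmas 5.1 and 3.1(c), the left wing contains a translated solution of $\mathcal C_{i-1}$ obeying left subtable $j$. The first and last gates of the wing reproduce the contents of that subtable's two marks to within $1/4$. In particular $a\doteq A_j$. The same reasoning applies on the right. Hence (S1) gives $t\doteq j^*$ and $t'\doteq l^*$, and (a) follows.

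For (b), run a procedure until it stops or reads a new mark. Say that a subtable is *opened* if one of its own marks is read during this run.

Fix one subtable. By generating everything else ourselves, we turn the run into a procedure on that subtable alone. The values written in its marks have no effect before it is opened. Applying the induction hypothesis and summing over subtables gives
$$E[\text{subtables opened}]\le(\kappa/K)^{i-1}E[\text{reads}].$$

Next generate the subtables and their marks ourselves. We can then simulate the run by reading $A_j$ or $B_l$ only when the corresponding subtable is opened. A new mark can be read only if the simulation reads $A_{j^*}$ or $B_{l^*}$. By (S2), this has probability at most $(\kappa/K)E[\text{subtables opened}]$. ∎

## 6. Banded functions.

**Lemma 6.1.** *Let $w=p+q$, and suppose there is a selector of order $K\ge4$ and size $R$. There is a constant $C$, depending only on $w$, such that if $s\ge1$ is an integer and*
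$$n\ge C2^{ws},\qquad1/\varepsilon\ge CR^3(64^wK)^s,\tag{9}$$
*then the admissible $(p,q)$-banded functions have cost at least $(n/C)(K/2\kappa)^{ws}$.*

**Proof.** Let $r=ws$ and $T=T_r$. Draw the table of lemma 5.2 for $\mathcal C_r$, and write an independent fair bit in its right mark. In each read gate, with entries $\theta_\zeta$, replace the parameter by
$$\Theta(d)=\sum_{\zeta\in Z_r}\theta_\zeta\min\big\{1,\max\{0,\ \nu+2-\|d-\zeta\|\}\big\}.\tag{10}$$
The terms have disjoint supports, so one gate can be evaluated with at most one read. The gates now have Lipschitz constants at most $L=R(R+100+2r)$. Every solution obeys the table, and therefore discloses the bit.

*Obtaining a band.* Replace each gate $g$ by a round of $w$ gates, on lanes $1,\dots,w$ in order. On the lane of $g$ use $\langle2g\rangle$. On every other lane use the copy gate $y\approx_\tau\max\{-N,\min\{N,x\}\}$, with $\tau=1/(2LT)$. Fix the lane inputs at zero. The new circuit has sizes $N+1$.

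An old segment is cut into pieces. In a solution, their values differ from that of the most upstream piece by less than $T\tau$. Giving each old segment the value of that piece yields $|g|<\frac12+LT\tau=1$ at every old gate. So solutions still disclose the bit.

Call the new gates $g_1,\dots,g_{n_1}$, where $n_1=wT$. Name the variables immediately left and right of $g_i$ on its lane $x_{i-p}$ and $x_{i+q}$. This is consistent, since the next gate on that lane is $g_{i+w}$. The lane inputs receive exactly the indices outside $[n_1]$, and $g_i$ involves only $x_{i-p},\dots,x_{i+q}$. The output of $g_i$ is $x_{\chi(i)}$ for a permutation $\chi$ of $[n_1]$.

*Obtaining the sign conditions.* Choose signs $\omega_i=\pm1$ so that the product of the numbers $-\omega_i$ around each cycle of $\chi$ is $-1$. Let $\bar x$ be the projection of $x$ on $[-N-1,N+1]^{n_1}$, and define
$$h_i(x)=\omega_ig_i(\bar x)+2(x_i-\bar x_i),\qquad x\in[-N-2,N+2]^{n_1}.$$
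Then $h$ is $(p,q)$-banded, and $\pm h_i\ge1$ where $x_i=\pm(N+2)$.

Suppose $\|h(x)\|<1$, and put $e=x-\bar x$. If $e_{\chi(i)}\ne0$, then $g_i(\bar x)=\operatorname{sgn}e_{\chi(i)}$ by (1). Hence $e_i\ne0$ and $\operatorname{sgn}e_i=-\omega_i\operatorname{sgn}e_{\chi(i)}$. Going once around the cycle gives a contradiction. Thus $e=0$, and $x$ solves the circuit.

The Lipschitz constant of $h$ is at most $6LT$. Rescale its domain to the unit cube and divide its values by $\Delta=12LT(N+2)$. The result is admissible. By (8) and (9), $\varepsilon<1/\Delta$ if $C$ is large enough. Every $\varepsilon$-zero then discloses the bit.

*Counting evaluations.* Place $\lfloor n/n_1\rfloor$ independent copies along the diagonal, and put $f_i=x_i-\frac12$ for the remaining indices. An algorithm that succeeds with probability $2/3$ determines the bit of any given copy with that probability.

Simulate its evaluations by reads. Until a mark of that copy is read, the run is independent of the bit. So a mark is read with probability at least $1/3$. By lemma 5.2(b), the expected number of evaluations in that copy is at least $\frac13(K/\kappa)^r$. Sum over the copies, using $n_1\le w(3w+10)2^r$. ∎

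**Theorem 6.2.** *Fix $p,q\ge1$ and $\delta\in(0,1)$, and let $m=p+q+1$. There are positive constants $c,\varepsilon_0,n_0$ such that, for $\varepsilon\le\varepsilon_0$, the admissible $(p,q)$-banded functions have cost at least*
$$c\,n\,\varepsilon^{-(m-1)+\delta}$$
*in each of the following cases:*

*(i) $n\ge\varepsilon^{-\delta}$;*

*(ii) $p,q\ge2$ and $n\ge n_0$.*

**Proof.** Here $w=m-1$. For (i), fix $K$ so large that
$$(K/2\kappa)^w\ge(64^wK)^{w-\delta},\qquad2^w\le(64^wK)^{\delta/2}.$$
Take the selector of lemma 4.3, whose size $R$ is now a constant. Let $s$ be the largest integer satisfying the second inequality of (9). For small $\varepsilon$ we have $s\ge1$ and $C2^{ws}\le C\varepsilon^{-\delta/2}\le n$. Also $(64^wK)^s$ is at least a constant multiple of $1/\varepsilon$. Lemma 6.1 gives the bound.

For (ii), use lemma 4.2 and fix $s=\lceil3c_0w/\delta\rceil$ and $n_0=C2^{ws}$. Let $K$ be the largest integer with $CK^{3c_0}(64^wK)^s\le1/\varepsilon$. Then $K$ is at least a constant multiple of $\varepsilon^{-1/(s+3c_0)}$. Lemma 6.1 gives the exponent $ws/(s+3c_0)\ge w-\delta$. ∎

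In particular, large tridiagonal systems have exponent 2 and large pentadiagonal systems have exponent 4.

Todd [13] distinguishes scalar evaluations from evaluations of the whole vector $f(x)$. One of the latter can be simulated by $n$ of the former. Under the hypotheses of theorem 6.2, therefore, $c\,\varepsilon^{-(m-1)+\delta}$ vector evaluations are needed, however the variables are grouped.

## 7. Sparse functions.

In the banded construction, an equation in $w+1$ variables reads a table with a $w$-dimensional address. Without a band, the feedback idea of lemma 5.1 lets an equation in $w$ variables do the same.

**Theorem 7.1.** *Fix $m\ge3$ and $\delta\in(0,1)$. For admissible functions with any pattern in which all $|S_i|\le m$, $n(\lceil1/\varepsilon\rceil+1)^m$ evaluations suffice.*

*Conversely, there are positive constants $c,\varepsilon_0,n_0$ with the following property. Let $\varepsilon\le\varepsilon_0$, and suppose that $n\ge\varepsilon^{-\delta}$, or that $m\ge5$ and $n\ge n_0$. Then for some such pattern the admissible functions have cost at least $c\,n\,\varepsilon^{-m+\delta}$.*

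**Proof.** For the upper bound, tabulate each component on the grid of section 2. This grid contains an $\varepsilon$-zero by theorem 2.1.

For the lower bound, build $\mathcal C_r$ with $w=m$ lanes and fix the lane inputs at zero. In the first case use lemma 4.3. In the second take $q=2$ and use lemma 4.2.

Wrapping adds no argument to a gate except its own input. Hence each gate involves at most three variables in the first case and at most five in the second. A read gate involves only its output, its input and $\theta$. Regard each gate as the equation for its output variable. The sign conditions then follow from (1).

It remains to supply $\theta$. Let $\phi$ and $D$ now be the functions of section 3 for size $\nu$. Let $o(x)$ be $x$ minus its projection on $[-N-1,N+1]$. For each read gate, with address $d$ and with $\Theta$ as in (10), introduce variables $\sigma,\beta,\alpha$ with the respective component functions
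$$\sigma\approx_{1/4}\langle4(D(d_1)-D(\alpha))\rangle,\tag{11}$$
$$\big\langle\,\langle\beta-d_2\rangle-3\langle Q(\sigma)\rangle+o(\beta)\,\big\rangle,\tag{12}$$
$$\big\langle\,\langle4(\phi(\alpha)-\Theta(\alpha,\beta,d_3,\dots,d_m))\rangle-2\langle o(\beta)\rangle+o(\alpha)\,\big\rangle.\tag{13}$$
These involve $3$, $3$ and $m$ variables. They satisfy the sign conditions when all variables range over $[-N-6,N+6]$. In the read gate, let $\theta$ be $Q(\phi(\alpha))$ truncated to $[0,R]$.

Consider a point where every component has absolute value less than 1. Since $|d_2|<N$, (12) shows that $Q(\sigma)\le0$ implies $o(\beta)\le0$, and that $Q(\sigma)=-1$ implies $o(\beta)<-1$. The statements with all signs reversed also hold.

Suppose $\|d-\zeta\|\le\nu$ for some $\zeta\in Z_r$, and write $\zeta_1=8\nu j$. If $D(\alpha)>j$, then $o(\alpha)\ge0$, $Q(\sigma)\le0$ and $o(\beta)\le0$. If in addition $D(\alpha)\le j+\frac13$, then $\phi(\alpha)\ge\nu>R+1$, so (13) equals 1. If instead $D(\alpha)>j+\frac13$, then $Q(\sigma)=-1$ and $o(\beta)<-1$, so (13) again equals 1. The case $D(\alpha)<j$ is excluded in the same way.

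Thus $|\alpha-\zeta_1|\le\nu$ and $Q(\sigma)=0$. It follows that $o(\alpha)=o(\beta)=0$ and $|\beta-d_2|<1$. The argument of $\Theta$ in (13) is therefore within $\nu+1$ of $\zeta$, where $\Theta=\theta_\zeta$. Now (13) gives $\phi(\alpha)\doteq\theta_\zeta$, so the solution obeys the table.

The system has at most $4T_r$ equations and Lipschitz constant $O(R+r)$. Its pattern is independent of the table, and each evaluation needs at most one read. Rescaling and counting as in lemma 6.1 give the bound of that lemma with $w=m$. The choices of $K$ and $s$ in theorem 6.2 complete the proof. ∎

The lower bounds are asymptotic, and their constants are poor. They leave three questions open: the exact exponent for a given fixed $n$; whether $n$ must grow with $1/\varepsilon$ in the tridiagonal case; and the number of vector evaluations needed when $n$ is a large power of $1/\varepsilon$.
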